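\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,mathpazo}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\ex}{\mathfrak{e}}
\newcommand{\CRT}{\mathtt{CRT}}
\newcommand{\Rec}{\mathtt{Rec}}
\newcommand{\Bal}{\mathcal{B}}
\newcommand{\kl}{\mathrm{kl}}

\title{Admissibility of Completely Randomized Trials Without a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can an adaptive experiment improve on a completely randomized trial when nothing is assumed about how outcomes are generated? We answer this question for best-arm identification with bounded potential outcomes, which may be fixed numbers arriving in an adversarial order. With three or more arms and any $\eta>0$, a simple design has at most $1+\eta$ times the regret of the completely randomized trial on every instance and at every sample size. Along every regular sequence of instances its regret is exponentially smaller. Large-deviation inadmissibility of these trials therefore requires neither a parametric model nor stationarity. We also determine the limits of this phenomenon. One cannot take $\eta=0$, because the trial is admissible in Wald's exact sense among all adaptive designs. One cannot do without a known outcome range. Finally, for Bernoulli arms near one half, the largest relative gain in error exponent that is compatible with arbitrary drift is of the order of the spread of the means, and our design attains that order.
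\end{abstract}

\section{Introduction}

Much of the appeal of a completely randomized trial (CRT) lies in what it does not assume. Its guarantees come from the assignment mechanism, and they hold even when the potential outcomes are fixed numbers \citep{neyman}. Adaptive experiments are usually justified through a model in which units are independent draws from one population. If the patient mix changes or an effect wears off, that model fails, and an arm that looked poor early on may be the best overall. This is one of the main objections to adaptive designs in practice \citep{thall,proschan}.

\citet{iqw} asked whether adaptivity pays only for an experimenter with domain knowledge, or whether the CRT is simply inadmissible. They showed that, with $K\ge3$ arms, certain batched arm elimination (BAE) designs have a strictly larger error exponent than the CRT on every instance, which settled a problem of \citet{qin}. Their instances, however, are i.i.d.\ Gaussian with a common variance, and that is a good deal of domain knowledge. A single change point can make a BAE design discard the best arm with probability tending to one (Example~\ref{ex:drift}). Against arbitrary outcome sequences, uniform sampling is known to be optimal in a worst-case sense \citep{abbasi}. A defender of the CRT can therefore reply that the gain was paid for with robustness.

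We show that one piece of knowledge is enough, namely the range of the outcome. For outcomes in $[0,1]$, our design is as follows.
\begin{enumerate}
\item Draw the assignments of a CRT, and follow them until some arm can no longer win, whatever the remaining outcomes are.
\item Reassign that arm's remaining units at random to the other arms. Leave all other assignments unchanged.
\item Deploy the arm that the CRT would have deployed, unless the enlarged sample clearly favors another one.
\end{enumerate}
Section~\ref{sec:design} defines this \emph{recycled trial}. Section~\ref{sec:main} shows that its regret never exceeds the CRT's by more than a factor $1+\eta$, where $\eta$ may be as small as $e^{-\sqrt T}$ with $T$ units, and that its regret is exponentially smaller under mild non-degeneracy conditions. Section~\ref{sec:limits} shows that the factor $1+\eta$, the known range and the third arm are all necessary. It also shows that the price of robustness is the size of the gain, which must vanish as the arms become close.

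\subsection{Problem formulation}

There are $K$ arms and $T=nK$ units, which arrive in a given order. Unit $t\in[T]$ has potential outcomes $Y_t=(Y_{t,1},\dots,Y_{t,K})\in[0,1]^K$. The vectors $Y_t$ are independent, with arbitrary laws $\nu=(\nu_1,\dots,\nu_T)$, and we call $\nu$ the \emph{instance}. Identical laws give the i.i.d.\ model. Point masses give the design-based model, in which the instance is a \emph{fixed array} $y\in[0,1]^{T\times K}$. The value of arm $i$ is
\[
\theta_i\triangleq\frac1T\sum_{t=1}^T\E\,Y_{t,i}.
\]
Let $I^*$ be a best arm and $\Delta_j\triangleq\theta_{I^*}-\theta_j$. We write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest $\Delta_j$ over $j\ne I^*$.

A policy $\pi$ assigns an arm $I_t$ to unit $t$ on the basis of past observations, observes $Y_{t,I_t}$, and finally deploys an arm $\hat I_T$. Its rules are Borel measurable, and they may be randomized and depend on $T$. Its regret is $\Reg^\pi_\nu\triangleq\theta_{I^*}-\E\,\theta_{\hat I_T}$.

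The CRT draws a \emph{plan} $Z=(Z_1,\dots,Z_T)$ uniformly among the sequences that contain each arm $n$ times. It computes the totals $S_i\triangleq\sum_t\ind\{Z_t=i\}Y_{t,i}$ and deploys a maximizer $W$, with ties broken uniformly at random.

For asymptotic statements, $\nu$ denotes a sequence with one instance for each $T=K,2K,\dots$. The instances at different horizons need not be related. We extend the criteria of \citet{iqw} to such sequences.

\begin{definition}[Efficiency exponent and admissibility]
The efficiency exponent of $\pi$ is $\ex^\pi_\nu\triangleq\liminf_{T\to\infty}-T^{-1}\ln\Reg^\pi_\nu$. A policy is large-deviation admissible if no policy has an exponent at least as large on every sequence and larger on some. It is Wald admissible at horizon $T$ if no policy has regret at most as large on every instance and smaller on some.
\end{definition}

Our safety guarantee holds on all instances. Strict improvement is proved on the following class.

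\begin{definition}[Regular sequence]\label{def:regular}
A sequence of instances is regular if there are $\rho>0$ and $v:(0,1]\to(0,1]$ with the following properties.
\begin{enumerate}
\item[(R1)] For all large $T$, $\Delta_{\min}\ge\rho$.
\item[(R2)] For each $\epsilon\in(0,1]$ and all large $T$, if $U$ is drawn uniformly from the units $t>(1-\epsilon)T$, then $\mathrm{Var}(uY_{U,i}+(1-u)Y_{U,k})\ge v(\epsilon)$ for all arms $i,k$ and all $u\in[0,1]$.
\item[(R3)] For all large $T$ and each $j\ne I^*$, either $\Prob(S_j\ge S_{I^*})=0$ or $\Prob(S_j\ge S_{I^*}+\rho T)\ge e^{-T/\rho}$.
\end{enumerate}
\end{definition}

Condition (R2) says that outcomes still vary near the end of the trial, and that no two arms are perfectly negatively correlated. Condition (R3) excludes the knife edge at which a suboptimal arm can win, but only barely. Neither condition restricts drift in the means. The following standard Chernoff bound, proved in Appendix~\ref{app:tilt}, will serve as a benchmark.

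\begin{proposition}\label{prop:crt}
For every instance and every $j\ne I^*$, $\Prob(S_j\ge S_{I^*})\le(T+1)^Ke^{-n\Delta_j^2}$. Hence $\ex^\CRT_\nu\ge\liminf_T\Delta_{\min}^2/K$.
\end{proposition}

\subsection{Related work}

The closest work is \citet{iqw}, whose designs build on the successive rejects algorithm of \citet{abm}. \citet{wang} proved that the CRT is large-deviation admissible for two Bernoulli arms. More recently, \citet{goldberger} studied the limits on matching the best static allocation, and \citet{khair} optimized elimination schedules. All of these papers assume i.i.d.\ outcomes.

For arbitrary bounded sequences, \citet{abbasi} show that uniform sampling attains the worst-case exponent up to constants, and that no policy is optimal for stochastic and adversarial outcomes at once. They, and \citet{xiong} for linear bandits, give policies that compromise between the two settings. Those guarantees give up constant or logarithmic factors in the exponent, so they do not yield dominance over the CRT. We compare with the CRT's actual regret on each instance, and give up only $1+\eta$ in the regret itself. \citet{zierahn} allow shifts that are common to all arms, in the fixed-confidence setting.

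Ceasing to sample an arm that can no longer win is the classical device of curtailment. \citet{bk} and \citet{jennison} used it to save observations in Bernoulli selection while leaving the probability of correct selection unchanged. We spend the saved observations on the other arms and combine them by Rao--Blackwellization. What has to be shown is that this can be done safely on every array, and that it removes all but an exponentially small fraction of the CRT's errors.

Exact admissibility in finite populations has mostly been studied for estimation. \citet{sudijono} prove that complete randomization with the difference in means is admissible for two arms and binary outcomes, in a non-adaptive setting. Our Theorem~\ref{thm:wald} concerns treatment choice and allows adaptive competitors. Its conclusion resembles the finding of \citet{montiel} that all treatment rules are admissible in a class of partially identified problems. The last step of its proof, from almost every array to every array, is in the spirit of \citet{joshi}.

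\section{The recycled trial}\label{sec:design}

Given the plan $Z$, define the running total and the number of remaining planned units of arm $i$ by
\[
S_{t,i}\triangleq\sum_{s\le t}\ind\{Z_s=i\}Y_{s,i},\qquad r_{t,i}\triangleq\sum_{s>t}\ind\{Z_s=i\}.
\]
Arm $\ell$ is \emph{out at time $t$} if
\[
S_{t,\ell}+r_{t,\ell}<\max_iS_{t,i}.
\]
The left side is nonincreasing in $t$ and the right side is nondecreasing. So an arm that is out stays out, and it is not a maximizer of the final totals. Let $\tau$ be the first time $t<T$ at which some arm is out, and let $\ell$ be the lowest-numbered such arm. If there is no such time, set $\tau=T$.

To reassign units, let $V_1,\dots,V_T$ be independent and uniform on $[K-1]$. For any $t<T$ and any arms $i\ne\ell$, the \emph{own} units of arm $i$ are the $s>t$ with $Z_s=i$. Its \emph{extra} units are the $s>t$ with $Z_s=\ell$ and $\ell+V_s\equiv i\pmod K$. Put
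\begin{equation}\label{eq:bar}
\bar S_i^{t,\ell}\triangleq S_{t,i}+r_{t,i}\cdot\big(\text{average of $Y_{s,i}$ over the own and extra units of arm $i$}\big),
\end{equation}
where the second term is zero if $r_{t,i}=0$. We write $\bar S_i$ for $\bar S_i^{\tau,\ell}$. Algorithm~\ref{alg} gives the design, which we denote by $\Rec$.

\begin{algorithm}[ht]
\caption{Recycled trial}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} sample size $T=nK$ with $K\ge3$, and tolerance $\eta\in(0,1]$
\State \textbf{Initialize:} draw $Z$ and $V$, and set $\xi\gets\sqrt{2n\ln(2K/\eta)}$
\State For $t\le\tau$, assign $I_t=Z_t$
\State For $t>\tau$, assign $I_t=Z_t$ if $Z_t\ne\ell$, and $I_t\equiv\ell+V_t\pmod K$ otherwise
\If{$\tau<T$ and some $i\ne\ell$ has $\bar S_i\ge\bar S_j+\xi$ for all $j\notin\{i,\ell\}$}
\State \textbf{Output:} arm $i$
\Else
\State \textbf{Output:} the winner $W$ of the planned CRT
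\EndIf
\end{algorithmic}
\end{algorithm}

The experimenter can compute $W$, because the planned units of every arm that can still win are all observed. Let $O_i$ be the event that the test in line 5 selects arm $i$. From now on, $\hat I_T$ denotes the output of Algorithm~\ref{alg} unless another policy is named.

\section{Model-free dominance over the CRT}\label{sec:main}

The analysis has two parts. The first shows that whatever the recycled trial does, the planned CRT does too with nearly the same probability.

\begin{lemma}\label{lem:safe}
For every instance and every arm $i$, $\Prob(\hat I_T=i)\le(1+\eta)\,\Prob(\hat I_T=W=i)$.
\end{lemma}

\begin{proof}
Condition on all potential outcomes $Y$ and on the realized assignments $I$. These determine $\tau$, $\ell$, the counts $r_{\tau,j}$ and the events $O_j$. Suppose $\tau<T$. A plan is compatible with $I$ exactly when it agrees with $I$ up to time $\tau$, gives the label $j$ to $r_{\tau,j}$ members of $\{t>\tau:I_t=j\}$ for each $j\ne\ell$, and gives the label $\ell$ to the remaining units. Every such plan produces $I$ with the same probability $(K-1)^{-r_{\tau,\ell}}$. The conditional law of $Z$ is therefore uniform on these plans.

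It follows that $S_j-S_{\tau,j}$ is conditionally the sum of a simple random sample of at most $n$ numbers in $[0,1]$, and that $\E[S_j\mid Y,I]=\bar S_j$. By the inequality of \citet{hoeffding} for sampling without replacement, $S_j$ deviates from $\bar S_j$ by at least $\xi/2$ in a given direction with conditional probability at most $e^{-\xi^2/(2n)}=\eta/(2K)$. On $O_i$, a union bound now gives
\[
\Prob(W=i\mid Y,I)\ge1-\eta/2\ge1/(1+\eta).
\]
Thus $\Prob(O_i)\le(1+\eta)\Prob(O_i,W=i)$. When none of the events $O_j$ occurs, $\hat I_T=W$.
\end{proof}

The second part shows that almost all errors of the planned CRT are overruled.

\begin{lemma}\label{lem:gain}
Let $K\ge3$ and $\ln(1/\eta)=o(T)$. For every regular sequence there is $c>0$ such that, for all large $T$ and all $j\ne I^*$,
\[
\Prob\big(S_j\ge S_{I^*},\ O_{I^*}^{\,c}\big)\le e^{-cT}\,\Prob(W\ne I^*).
\]
\end{lemma}

The proof is in Appendix~\ref{app:gain}. Its idea is that, given that the CRT errs, the best arm has typically drawn a poor sample and finishes in a near tie with a single rival. A third arm cannot finish close to them, because there would then be an exponentially more likely way to err. So some arm is out while a positive fraction of the units remains. The units taken from it do not share the best arm's bad luck, and they break the tie in the right direction. Together, the two lemmas give our main result.

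\begin{theorem}[Model-free dominance]\label{thm:main}
Let $K\ge3$.
\begin{enumerate}
\item[(a)] For every $T$, every $\eta\in(0,1]$ and every instance $\nu$,
\[
\Reg^\Rec_\nu\le(1+\eta)\,\Reg^\CRT_\nu.
\]
\item[(b)] If $\eta=\eta_T$ satisfies $\ln(1/\eta_T)=o(T)$, then for every regular sequence there is $c>0$ such that
\[
\Reg^\Rec_\nu\le e^{-cT}\,\Reg^\CRT_\nu\qquad\text{for all large }T.
\]
\end{enumerate}
For such $\eta$, therefore, $\ex^\Rec_\nu\ge\ex^\CRT_\nu$ on every sequence, with strict inequality on every regular sequence with $\ex^\CRT_\nu<\infty$. The CRT is not large-deviation admissible.
\end{theorem}

\begin{proof}
Multiply the inequality in Lemma~\ref{lem:safe} by $\Delta_i$ and sum over $i$ to get (a). For $j\ne I^*$, the event $\{\hat I_T=W=j\}$ implies $S_j\ge S_{I^*}$ and $O_{I^*}^{\,c}$. The two lemmas thus give $\Reg^\Rec_\nu\le2Ke^{-cT}\Prob(W\ne I^*)$. Since $\Reg^\CRT_\nu\ge\rho\,\Prob(W\ne I^*)$, part (b) follows with a smaller $c$.
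\end{proof}

Lemma~\ref{lem:safe} holds conditionally on the array of potential outcomes. Part (a) therefore extends to any dependence between units and to any nonnegative loss attached to the deployed arm.

\begin{example}[Arbitrary drift]\label{ex:drift}
Let the $Y_{t,i}$ be independent Bernoulli variables whose means vary with $t$ in any way inside $[a,1-a]$, for some $a>0$, and suppose (R1) holds. Then (R2) holds with $v=a(1-a)/2$, and (R3) holds because $\Prob(S_j-S_{I^*}=n)\ge a^{2n}$. So the recycled trial has a strictly larger exponent than the CRT.

In contrast, take a BAE design that first discards an arm after a fraction $\beta\in(0,1)$ of the units. Give arm $1$ mean $1/2-(1-\beta)/8$ until then and $3/4$ afterwards, and give all other arms mean $1/2$. Arm $1$ is the best, but it is discarded with probability tending to one.
\end{example}

\begin{example}[Fixed arrays]
Let $y_{t,i}=a_t+b_i$, where $a_t$ alternates between $0$ and $1/2$, and the constants $b_i\in[0,1/4]$ have a unique maximum. The variances in (R2) tend to $1/16$. For each $j\ne I^*$ some plan gives $S_j-S_{I^*}\ge n/4$, and every plan has probability at least $K^{-T}$. The sequence is thus regular with a finite exponent, so the CRT is large-deviation inadmissible even within the design-based model.
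\end{example}

\section{Limits of model-free dominance}\label{sec:limits}

We first ask whether the factor $1+\eta$ can be removed. Call a policy \emph{sound} if it deploys arm $k$ with probability one on every array in which all entries of column $k$ exceed all entries of the other columns. The CRT is sound, and by Lemma~\ref{lem:safe} so is the recycled trial.

\begin{theorem}[Exact dominance is impossible]\label{thm:wald}
Let $K\ge3$, fix $T$, and let $\pi$ be sound. Suppose a policy $\pi'$ satisfies $\Reg^{\pi'}_y\le\Reg^\pi_y$ for every array $y\in[0,1]^{T\times K}$. Then $\pi$ and $\pi'$ deploy each arm with the same probability on every instance. In particular, the CRT is Wald admissible among all adaptive policies at every sample size.
\end{theorem}

The proof is in Appendix~\ref{app:wald}. The theorem says that, without a model, Wald's criterion cannot rank any two sound policies. Theorem~\ref{thm:main} shows how little protection this gives the CRT, since a relative tolerance of $e^{-\sqrt T}$ is enough to permit an exponential gain.

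The third arm is needed as well. For $K=2$, \citet{wang} show that a policy whose exponent is at least the CRT's on all i.i.d.\ Bernoulli instances has exactly the CRT's exponent on all of them. These instances are regular, so no policy satisfies Theorem~\ref{thm:main}(b). The next result shows that the range of the outcomes must be known.

\begin{proposition}[A known range is necessary]\label{prop:range}
Let $\pi$ be a policy for real-valued outcomes. Suppose there is a finite $C$ such that $\Reg^\pi_y\le C\,\Reg^\CRT_y$ for all $T$ and all $y\in\R^{T\times K}$. Then, on every array, $\pi$ assigns exactly $n$ units to each arm with probability one. Moreover, $\ex^\pi\le\ex^\CRT$ on every i.i.d.\ Bernoulli instance with means in $(0,1)$ and a unique best arm.
\end{proposition}

Finally, we ask how large the gain can be. In the i.i.d.\ Gaussian model, the designs of \citet{iqw} multiply the exponent by a factor bounded away from one, however close the arms are. No policy that is safe under drift can do this for Bernoulli arms.

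\begin{theorem}[Size of the gain]\label{thm:size}
Let $K\ge3$. Consider i.i.d.\ Bernoulli outcomes whose mean vector $\theta$ has a unique maximum, with $\min_i\theta_i\le1/2\le\max_i\theta_i$ and $\Delta_{\max}\le1/(200K^2)$.
\begin{enumerate}
\item[(a)] If $\ln(1/\eta)=o(T)$, then $\ex^\Rec_\theta\ge\big(1+\Delta_{\max}/(40K^2)\big)\,\ex^\CRT_\theta$.
\item[(b)] If $\ex^\pi_\nu\ge\ex^\CRT_\nu$ on every regular sequence $\nu$, then $\ex^\pi_\theta\le\big(1+2K^2\Delta_{\max}\big)\,\ex^\CRT_\theta$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:range} and Theorem~\ref{thm:size} are proved in Appendix~\ref{app:size}. For fixed $K$, the recycled trial thus attains the best possible order of relative gain on these instances. We have not optimized the dependence on $K$. The proof of (b) uses only sequences with one change point, so an experimenter who wants large gains on small effects must assume something about how outcomes change over time.

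\appendix

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Relabel the arms so that $I^*=1$. Let $\Prob^\circ$ be the law under which the $Z_t$ are i.i.d.\ uniform on $[K]$, independently of $V$ and $Y$. Let $\Bal$ be the event that $Z$ contains each arm $n$ times. Then $\Prob=\Prob^\circ(\cdot\mid\Bal)$. We have $\Prob^\circ(\Bal)\ge K^{-T}$, and also $\Prob^\circ(\Bal)\ge(T+1)^{-K}$, because the balanced count vector is the most likely one.

\subsection{Exponential tilting}\label{app:tilt}

Fix $j\ne1$, and call the arms outside $\{1,j\}$ \emph{bystanders}. Let $g(i,y)\triangleq y_j\ind\{i=j\}-y_1\ind\{i=1\}$, so that $S_j-S_1=\sum_tg(Z_t,Y_t)$. For $\alpha\in\R^K$ and $\lambda\ge0$, define
\[
M_t\triangleq\E^\circ e^{\alpha_{Z_t}+\lambda g(Z_t,Y_t)},\qquad\psi(\alpha,\lambda)\triangleq\sum_t\ln M_t-n\sum_i\alpha_i.
\]
On $\Bal$ we have $\sum_t\alpha_{Z_t}=n\sum_i\alpha_i$, so Markov's inequality gives
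\begin{equation}\label{eq:chernoff}
\Prob^\circ(\Bal,\ S_j-S_1\ge x)\le e^{\psi(\alpha,\lambda)-\lambda x}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:crt}]
Take $\alpha_1=\lambda/2$, $\alpha_j=-\lambda/2$, and all other $\alpha_i=0$. By convexity, $e^{\pm\lambda(y-1/2)}\le\cosh(\lambda/2)\pm(2y-1)\sinh(\lambda/2)$ for $y\in[0,1]$. Using $\ln M_t\le M_t-1$, we get $\psi\le2n\{\cosh(\lambda/2)-1-\Delta_j\sinh(\lambda/2)\}$. Optimizing over $\lambda$,
\begin{equation}\label{eq:psi}
\inf\psi\le2n\Big(\sqrt{1-\Delta_j^2}-1\Big)\le-n\Delta_j^2.
\end{equation}
Now apply \eqref{eq:chernoff} with $x=0$ and divide by $\Prob^\circ(\Bal)$.
\end{proof}

A \emph{$p$-tilt} is a law $\Q$ with density $\prod_tf_t(Z_t,Y_t)$ with respect to $\Prob^\circ$, where $\E^\circ f_t=1$ and $p\le f_t\le1/p$, such that $\sum_t\Q(Z_t=i)=n$ for every $i$. Under $\Q$ the triples $(Z_t,V_t,Y_t)$ are independent. The relative entropy of $\Q$ is $H(\Q)\triangleq\sum_t\E^\circ[f_t\ln f_t]$. The next lemma uses a permanent to control exact counts, a device that appears in \citet{barvinok}.

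\begin{lemma}\label{lem:lower}
Let $\Q$ be a $p$-tilt with $\E_\Q(S_k-S_1)\ge T^{2/3}$. If $T$ is large in terms of $K$ and $p$, then
\[
\Prob^\circ(\Bal,\ S_k>S_1)\ge\exp\big(-H(\Q)-2T^{2/3}\big).
\]
\end{lemma}

\begin{proof}
Form the $T\times T$ matrix whose row $t$ contains each number $\Q(Z_t=i)/n$ in a block of $n$ columns. It is doubly stochastic, and its permanent is $(n!)^Kn^{-T}\Q(\Bal)$. A doubly stochastic $T\times T$ matrix has permanent at least $T!/T^T$ \citep{egorychev,falikman}. Hence $\Q(\Bal)\ge\Prob^\circ(\Bal)\ge(T+1)^{-K}$.

By Hoeffding's inequality, the events $\{S_k\le S_1\}$ and $\{\sum_t\ln f_t>H(\Q)+T^{2/3}\}$ have $\Q$-probability at most $e^{-c'T^{1/3}}$, with $c'=c'(p)>0$. The part of $\Bal$ outside both events thus has $\Q$-probability at least $(T+1)^{-K}/2$. On that part, $d\Prob^\circ/d\Q\ge e^{-H(\Q)-T^{2/3}}$.
\end{proof}

\subsection{The most likely error}

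Fix a regular sequence and let $T$ be large. A \emph{constant} is a positive number that depends only on $K$, $\rho$ and $v$. If $\Prob(S_j\ge S_1)=0$, Lemma~\ref{lem:gain} is trivial for $j$. We therefore assume the second alternative in (R3).

\begin{lemma}\label{lem:opt}
There are constants $\Lambda$ and $p$, a vector $\alpha$ and a number $\lambda\in[\rho,\Lambda]$ such that $f_t(i,y)=e^{\alpha_i+\lambda g(i,y)}/M_t$ defines a $p$-tilt $\Q$ with $\E_\Q S_j=\E_\Q S_1$. Writing $H=H(\Q)$, we have for every event $A$
\begin{equation}\label{eq:upper}
\Prob^\circ(\Bal,\ S_j\ge S_1,\ A)\le e^{-H}\,\Q(\Bal\cap A).
\end{equation}
\end{lemma}

\begin{proof}
Adding the same number to all $\alpha_i$ does not change $\psi$, so normalize $\sum_i\alpha_i=0$. By \eqref{eq:chernoff} and (R3), $\psi\ge T(\lambda\rho-1/\rho-\ln K)$. From its definition, also $\psi\ge T(\max_i\alpha_i-\lambda-\ln K)$. Thus $\lambda$ and all $|\alpha_i|$ are bounded by constants on the set $\{\psi\le0\}$, which contains the origin. So $\psi$ has a minimizer $(\alpha,\lambda)$, and there $\lambda\le\Lambda$ and $p\le f_t\le1/p$ for constants $\Lambda$ and $p$.

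Jensen's inequality gives $\psi\ge-\lambda n\Delta_j$. With \eqref{eq:psi}, this shows $\lambda\ge\Delta_j\ge\rho$ at the minimizer. The gradient of $\psi$ therefore vanishes there. This says that each arm has expected count $n$ under $\Q$ and that $\E_\Q(S_j-S_1)=0$. Consequently $H=-\psi(\alpha,\lambda)$. On $\Bal$ we have $d\Q/d\Prob^\circ=e^{H+\lambda(S_j-S_1)}$, which gives \eqref{eq:upper}.
\end{proof}

From now on, $\Q$ is this tilt and $s_i\triangleq\E_\Q S_i$, so that $s_j=s_1$. The next lemma shows that \eqref{eq:upper} has the right exponential order. It also shows that a bystander that finishes close to arm $1$ is a more dangerous rival than $j$.

\begin{lemma}\label{lem:compare}
We have $\Prob^\circ(\Bal,\ S_j>S_1)\ge e^{-H-o(T)}$. Moreover, there is a constant $\delta\le1$ such that every bystander $k$ with $s_k>s_1-\delta T$ satisfies $\Prob^\circ(\Bal,\ S_k>S_1)\ge e^{-H+\rho\delta T-o(T)}$.
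\end{lemma}

\begin{proof}
Let $k$ be any bystander, let $U$ be uniform on $[T]$, and write $v_1=v(1)$. In this proof, moments without a subscript are taken under the instance. Choose $u\in[0,1]$ to minimize the variance of $X=uY_{U,j}+(1-u)Y_{U,k}$, and set $\phi(y)=uy_j+(1-u)y_k-\E X$. Then $|\phi|\le1$ and $\E\phi(Y_U)=0$. Moving $X$ towards $Y_{U,j}$ or $Y_{U,k}$ cannot lower its variance. Hence, by (R2),
\[
c_i\triangleq\E[\phi(Y_U)Y_{U,i}]\ge\mathrm{Var}(X)\ge v_1\qquad\text{for }i\in\{j,k\}.
\]
For $|\gamma|\le p/2$, the functions
\[
f_t^\gamma(i,y)=f_t(i,y)+\gamma\,\phi(y)\big(\ind\{i=k\}-\ind\{i=j\}\big)
\]
define a $(p/2)$-tilt $\Q^\gamma$; the expected counts are unchanged because $\E\phi(Y_U)=0$. Under $\Q^\gamma$, the means of $S_1$, $S_j$ and $S_k$ are $s_1$, $s_1-\gamma nc_j$ and $s_k+\gamma nc_k$.

To bound the entropy, use $(a+b)\ln(a+b)\le a\ln a+b\ln a+b+b^2/a$ with $a=f_t$ and $b=f_t^\gamma-f_t$. Since $\ln f_t(k,y)-\ln f_t(j,y)=\alpha_k-\alpha_j-\lambda y_j$, we obtain
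\[
H(\Q^\gamma)\le H-\gamma\lambda nc_j+2n\gamma^2/p.
\]
For $\gamma=-T^{-1/4}$, the mean of $S_j-S_1$ exceeds $T^{2/3}$ and $H(\Q^\gamma)\le H+o(T)$. Lemma~\ref{lem:lower} gives the first claim.

For the second claim, take $\gamma=\rho v_1p/4$ and $\delta=\gamma v_1/(2K)$. The mean of $S_k-S_1$ is then at least $-\delta T+\gamma nv_1=\delta T$, and $H(\Q^\gamma)\le H-\gamma\rho v_1n/2=H-\rho\delta T$. Apply Lemma~\ref{lem:lower} again.
\end{proof}

\subsection{Overruling the error}

\begin{lemma}\label{lem:typical}
If $s_k\le s_1-\delta T$ for every bystander $k$, then $\Q(\Bal\cap O_1^c)\le e^{-cT}$ for a constant $c$ and all large $T$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a constant, small enough for the requirements below. Let $\mathcal T$ be the following event: for all $0\le t<T$ and all arms $i\ne\ell$, the numbers of own and of extra units of arm $i$, and the sums of $Y_{s,i}$ over each of these two sets, are within $\zeta T$ of their $\Q$-means. Hoeffding's inequality gives $\Q(\mathcal T^c)\le4K^2Te^{-2\zeta^2T}$. It suffices to show that $\Bal\cap\mathcal T$ implies $O_1$. Note that $|S_i-s_i|\le\zeta T$ on $\mathcal T$.

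\emph{Step 1: some arm is out early.} A bystander $k$ is out at time $t$ whenever $S_1-S_k>T-t$. Indeed, in that case
\[
S_{t,1}-S_{t,k}-r_{t,k}\ge S_1-S_k-r_{t,1}-r_{t,k}>0.
\]
If $\zeta<\delta/4$, then $S_1-S_k>\delta T/2$. Since $K\ge3$, a bystander exists, and so $\tau\le(1-\epsilon)T$ with $\epsilon=\delta/4$. Put $w=\epsilon\,v(\epsilon)$. By (R2), under the instance,
\begin{equation}\label{eq:var}
\sum_{s>t}\E(Y_{s,i}-a)^2\ge wT\qquad\text{for all }t\le(1-\epsilon)T,\ i\in[K],\ a\in\R.
\end{equation}

\emph{Step 2: the dropped arm is a bystander.} Let $i\in\{1,j\}$. Using $f_s\ge p$, the inequality $1-y\ge(1-y)^2$ and \eqref{eq:var},
\[
S_{\tau,i}+r_{\tau,i}=S_i+\sum_{s>\tau}\ind\{Z_s=i\}(1-Y_{s,i})\ge s_1+(pw/K-3\zeta)T.
\]
Every running total is at most $s_1+\zeta T$. So arm $i$ is not out at time $\tau$ if $4\zeta\le pw/K$.

\emph{Step 3: the extra units favor arm 1.} Fix $t\le(1-\epsilon)T$, a bystander $\ell$ and an arm $i\ne\ell$. Let $\sigma_i$ be the mixture over $s>t$ of the laws of $Y_{s,i}$ under the instance, with weights proportional to $1/M_s$. Define
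\[
m_i(x)\triangleq\frac{\int ye^{xy}\,\sigma_i(dy)}{\int e^{xy}\,\sigma_i(dy)}.
\]
For the own units and for the extra units of arm $i$, consider the ratio of the $\Q$-mean of the sum of outcomes to the $\Q$-mean of the count. For the extra units this ratio is $m_i(0)$, because $f_s(\ell,y)=e^{\alpha_\ell}/M_s$ does not depend on $y$. For the own units it is $m_1(-\lambda)$ if $i=1$, it is $m_j(\lambda)$ if $i=j$, and it is $m_i(0)$ otherwise.

The derivative $m_i'(x)$ is the variance of $\sigma_i$ tilted by $e^{xy}$. The mixture weights are at least $p^2/T$, and for $|x|\le\Lambda$ the tilted law has density at least $e^{-\Lambda}$ with respect to $\sigma_i$. By \eqref{eq:var}, $m_i'(x)\ge e^{-\Lambda}p^2w$ for such $x$. So the ratio for the extra units minus the ratio for the own units is at least $\kappa\triangleq\rho e^{-\Lambda}p^2w$ if $i=1$, and it is at most zero otherwise.

Both expected counts are at least $bT$, where $b=p\epsilon/K^2$. Let $r$ and $r'$ be the realized counts, and $m^{\rm own}$ and $m^{\rm ext}$ the realized averages. If $\zeta\le b/2$, then on $\mathcal T$ we have $r,r'\ge bT/2$, and each average is within $4\zeta/b$ of the corresponding ratio. From \eqref{eq:bar},
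\[
\bar S_i^{t,\ell}=S_i+\frac{rr'}{r+r'}\big(m^{\rm ext}-m^{\rm own}\big),\qquad\frac{bT}4\le\frac{rr'}{r+r'}\le T.
\]
If also $8\zeta/b\le\kappa/2$, it follows that
\[
\bar S_1^{t,\ell}\ge s_1+(b\kappa/8-\zeta)T,\qquad\bar S_i^{t,\ell}\le s_1+(\zeta+8\zeta/b)T\quad\text{for }i\notin\{1,\ell\}.
\]
For small $\zeta$, the lead of arm $1$ is at least $b\kappa T/16$. This exceeds $\xi$ for large $T$, because $\xi=o(T)$. By Steps 1 and 2, these bounds apply to the realized pair $(\tau,\ell)$, so $O_1$ occurs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Suppose some bystander $k$ has $s_k>s_1-\delta T$. Then \eqref{eq:upper} and Lemma~\ref{lem:compare} give
\[
\Prob(S_j\ge S_1)\le e^{-\rho\delta T+o(T)}\,\Prob(S_k>S_1).
\]
Otherwise, \eqref{eq:upper} and Lemmas~\ref{lem:compare} and~\ref{lem:typical} give
\[
\Prob(S_j\ge S_1,\ O_1^c)\le e^{-cT+o(T)}\,\Prob(S_j>S_1).
\]
In both cases the probability on the right is at most $\Prob(W\ne1)$.
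\end{proof}

\section{Proof of Theorem~\ref{thm:wald}}\label{app:wald}

\subsection{Observable functions}

Call a function $D$ on $[0,1]^{m\times K}$, with $m\ge1$, \emph{observable} if
\begin{equation}\label{eq:obs}
D(y)=\sum_{z\in[K]^m}h_z(y_z),\qquad y_z\triangleq(y_{1,z_1},\dots,y_{m,z_m}),
\end{equation}
for bounded Borel functions $h_z$, which may be vector valued. The deployment probabilities of any policy are observable with $m=T$. This is because the probability of making the assignments $z$ and then deploying a given arm depends on $y$ only through $y_z$.

Let $L\subset\R^{m\times K}$ be the subspace of arrays whose column sums are all equal. If at most one entry is prescribed in each row, we can complete the array to a point of $L$ by making every row constant. In particular, each map $u\mapsto u_z$ sends $L$ onto $\R^m$.

Fix a smooth probability density $\omega$ on $L$ with compact support in $\{\|u\|_\infty<1\}$. On the cube $C_\epsilon=(\epsilon,1-\epsilon)^{m\times K}$, define
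\[
D^\epsilon(y)\triangleq\int_LD(y+\epsilon u)\,\omega(u)\,du.
\]
The image of $\omega$ under the surjection $u\mapsto u_z$ is a smooth compactly supported density on $\R^m$. So each $h_z$ is replaced by an ordinary mollification of itself. Hence $D^\epsilon$ is smooth, and $D^\epsilon\to D$ locally in $L^1$ on the open unit cube. Writing $\partial_{t,i}=\partial/\partial y_{t,i}$, the function $E=D^\epsilon$ and all its derivatives satisfy
\begin{equation}\label{eq:rel}
\partial_{t,i}\partial_{t,k}E=0\qquad\text{for all }t\text{ and all }i\ne k.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $E$ be smooth on $C_\epsilon$ and satisfy \eqref{eq:rel}. If $E$ and all its derivatives vanish on $L\cap C_\epsilon$, then $E=0$.
\end{lemma}

\begin{proof}
For $A\subseteq[m]$ and $z\in[K]^A$, let $E_z=\big(\prod_{t\in A}\partial_{t,z_t}\big)E$. We show $E_z=0$ by downward induction on $|A|$. The derivative of $E_z$ in any entry of a row outside $A$ vanishes by the induction hypothesis; there are no such rows when $A=[m]$. Its derivative in $y_{t,i}$, for $t\in A$ and $i\ne z_t$, vanishes by \eqref{eq:rel}. So $E_z$ depends only on $(y_{t,z_t})_{t\in A}$. Any values of these entries can be completed to a point of $L\cap C_\epsilon$, where $E_z$ is zero. The case $A=\emptyset$ is the claim.
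\end{proof}

Now let $D_i(y)$ be the probability that $\pi'$ deploys arm $i$ on the array $y$, minus the same probability for $\pi$. The vector $D$ is observable, and the hypothesis of the theorem gives
\begin{equation}\label{eq:dom}
\sum_iD_i(y)=0,\qquad\sum_iD_i(y)\,\theta_i(y)\ge0\qquad\text{for all }y.
\end{equation}
Let $\mathcal U_k$ be the set of arrays in which all entries of column $k$ exceed all entries of the other columns. On $\mathcal U_k$, the policy $\pi$ has zero regret, and hence so does $\pi'$. Thus $D=0$ on $\mathcal U_k$. Every instance is a mixture of arrays, so it suffices to prove that $D=0$ everywhere.

\subsection{Almost every array}

Translation by an element of $L$ adds the same number to all $\theta_i$, so $D^\epsilon$ also satisfies \eqref{eq:dom}. If $y\in L\cap C_\epsilon$ and we add $h$ to one entry of column $i$, then \eqref{eq:dom} reads $hD_i^\epsilon\ge0$ at the new point. Letting $h\to0$ from both sides shows that $D^\epsilon=0$ on $L\cap C_\epsilon$.

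We claim that, for all rows $t,s,u$,
\begin{equation}\label{eq:pde}
E\triangleq\partial_{t,1}^2\,\partial_{s,2}\,\partial_{u,3}\,D^\epsilon=0\qquad\text{on }C_\epsilon.
\end{equation}
If two of the rows coincide, this follows from \eqref{eq:rel}. Otherwise, \eqref{eq:rel} gives
\[
(\partial_{t,1}-\partial_{s,1})(\partial_{s,2}-\partial_{u,2})(\partial_{u,3}-\partial_{t,3})D^\epsilon=\big(\partial_{t,1}\partial_{s,2}\partial_{u,3}-\partial_{s,1}\partial_{u,2}\partial_{t,3}\big)D^\epsilon,
\]
and applying $\partial_{t,1}-\partial_{u,1}$ to the right side leaves exactly $E$. A difference of two derivatives in the same column is tangent to $L$, so $E$ vanishes on $L\cap C_\epsilon$.

Next, let $E'$ be $E$ or any derivative of it. For each column $i$, \eqref{eq:rel} gives $\partial_{a',i}E'=0$, where $a'=t$ if $i\ne1$ and $a'=s$ if $i=1$. So for every row $a$, the derivative $\partial_{a,i}E'=(\partial_{a,i}-\partial_{a',i})E'$ is tangential. By induction, all derivatives of $E$ vanish on $L\cap C_\epsilon$. Lemma~\ref{lem:flat} now proves \eqref{eq:pde}.

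Write $C^{(q)}=(\epsilon,1-q\epsilon)^{T\times K}$. Because $D=0$ on each $\mathcal U_k$, the function $D^\epsilon$ vanishes on the open set where all entries of one column exceed all other entries by more than $2\epsilon$. We use this three times.
\begin{itemize}
\item By \eqref{eq:pde}, $\partial_{t,1}^2\partial_{s,2}D^\epsilon$ does not depend on column $3$. Setting that column to $1-2\epsilon$ shows that it vanishes on $C^{(4)}$.
\item On $C^{(4)}$, therefore, $\partial_{t,1}^2D^\epsilon$ does not depend on column $2$. Setting that column to $1-5\epsilon$ shows that it vanishes on $C^{(7)}$.
\item On $C^{(7)}$, therefore, $D^\epsilon$ is a polynomial in the entries of column $1$. If the other entries are below $1-10\epsilon$, this polynomial vanishes near the constant column $1-8\epsilon$. So $D^\epsilon=0$ on $C^{(10)}$.
\end{itemize}
Letting $\epsilon\to0$, we conclude that $D=0$ almost everywhere.

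\subsection{Every array}

Fix $y^\circ\in[0,1]^{T\times K}$. For $F\subseteq[T]\times[K]$, let $D^F(y)$ be the value of $D$ after the entries of $y$ in $F$ are pinned to those of $y^\circ$. We prove by induction on $|F|$ that $D^F=0$ almost everywhere. The case $F=\emptyset$ was just shown, and the case $F=[T]\times[K]$ says that $D(y^\circ)=0$.

Let $F\ne\emptyset$. By the induction hypothesis,
\[
D^F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}D^{F'}\qquad\text{almost everywhere.}
\]
This alternating sum annihilates every term of \eqref{eq:obs} whose arguments omit some entry of $F$. If $F$ has two entries in one row, it annihilates all terms and we are done.

Otherwise, let $A$ be the set of rows that meet $F$. Call the unpinned entries of these rows \emph{free}, and let $y'$ be the array of the rows outside $A$. The surviving terms do not depend on the free entries. Integrating over the entries in $F$, we find that $D^F(y)=\tilde D(y')$ almost everywhere, where $\tilde D$ is observable (or constant, if $A=[T]$) and its coordinates sum to zero. By \eqref{eq:dom}, Fubini's theorem and the continuity of $\theta$, for almost every $y'$,
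\begin{equation}\label{eq:free}
\sum_i\tilde D_i(y')\,\theta_i\ge0\qquad\text{for all values of the free entries in }[0,1].
\end{equation}

\emph{Case 1: $A\ne[T]$.} Regard vectors of column sums as elements of $\R^K$ modulo constant vectors. Let $\mathcal C$ be the set of column sums of the rows in $A$, as the free entries range over $(0,1)$. This set is open, because each such row has $K-1$ free entries. Its closure contains $0$, as we see by making these rows constant.

Let $\mathcal O$ be the set of $y'$ whose vector of column sums lies in $-\mathcal C$. For $y'\in\mathcal O$, varying the free entries moves $\theta$ over a neighborhood of $0$. So \eqref{eq:free} forces $\tilde D=0$ at almost every point of $\mathcal O$ in the unit cube. With $L$ now defined for $m=T-|A|$ rows, $\mathcal O$ is open, is invariant under translation by $L$, and has $L$ in its closure. Hence $\tilde D^\epsilon$ vanishes on $\mathcal O\cap C_\epsilon$, and by continuity it vanishes on $L\cap C_\epsilon$ together with all its derivatives. Lemma~\ref{lem:flat} gives $\tilde D^\epsilon=0$, so $\tilde D=0$ almost everywhere.

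\emph{Case 2: $A=[T]$.} Suppose the constant vector $\tilde D$ is not zero, and pick arms $k,i$ with $\tilde D_k>0>\tilde D_i$. The completion with constant rows makes the left side of \eqref{eq:free} zero, so it minimizes that linear function of the free entries. In this completion, every free entry of column $k$ must therefore be $0$, and every free entry of column $i$ must be $1$. It follows that the pinned entries equal $0$ outside column $k$ and $1$ in column $k$. The completions that lie in $\mathcal U_k$ then have positive measure. So $\tilde D=0$, a contradiction. \qed

\section{Proofs of Proposition~\ref{prop:range} and Theorem~\ref{thm:size}}\label{app:size}

We use the usual change of measure \citep{kaufmann}. Let $\nu$ and $\nu'$ be sequences of Bernoulli instances with means $\mu_{t,i}$ and $\mu'_{t,i}$. Suppose that both satisfy (R1), that their best arms differ, and that the error probability of $\pi$ under $\nu'$ tends to zero. Then
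\begin{equation}\label{eq:com}
\ex^\pi_\nu\le\liminf_{T\to\infty}\frac1T\sum_{t,i}\Prob^\pi_{\nu'}(I_t=i)\,\kl(\mu'_{t,i},\mu_{t,i}),
\end{equation}
where $\kl$ is the Bernoulli relative entropy. Indeed, the sum is the relative entropy between the two laws of the experiment. It is at least $\Prob^\pi_{\nu'}(A)\ln(1/\Prob^\pi_\nu(A))-\ln2$, where $A$ is the event that the best arm of $\nu'$ is deployed. We also use
\begin{equation}\label{eq:kl}
\kl(a,b)=\int_a^b\frac{x-a}{x(1-x)}\,dx\le\frac{2(a-b)^2}{1-4d^2}\qquad\text{for }a,b\in[\tfrac12-d,\tfrac12+d],\ d<\tfrac12.
\end{equation}
For i.i.d.\ instances, we order the arms so that $\theta_1>\theta_2\ge\dots\ge\theta_K$.

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Fix an array $y$, an arm $i$ and a set $A$ of $T-n+1$ units. Let $y^\pm$ be $y$ with the entries $y_{t,i}$, $t\in A$, replaced by $\pm M$. Let $\mathcal M$ be the event that $\pi$ gives arm $i$ to no unit of $A$. The probabilities of $\mathcal M\cap\{\hat I_T=i\}$ and of $\mathcal M\cap\{\hat I_T\ne i\}$ are the same under $y$, $y^+$ and $y^-$.

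The CRT always sees a modified entry. For large $M$ it has zero regret on $y^+$, where arm $i$ is the unique best arm. So $\Prob^\pi_y(\mathcal M,\hat I_T\ne i)=0$. On $y^-$, the CRT's regret stays bounded as $M\to\infty$, while the cost of deploying arm $i$ diverges. So $\Prob^\pi_y(\mathcal M,\hat I_T=i)=0$. Since $A$ and $i$ were arbitrary, every arm gets at least $n$ units, and hence exactly $n$.

On an i.i.d.\ Bernoulli instance with a unique best arm, the realized array has the same best arm and at least half the minimal gap, with probability tending to one. By Proposition~\ref{prop:crt} and the hypothesis, the error probability of $\pi$ then tends to zero. Apply \eqref{eq:com} with the means of arms $1$ and $2$ moved just below and just above a number $c\in(\theta_2,\theta_1)$. This gives $\ex^\pi_\theta\le K^{-1}\inf_c\{\kl(c,\theta_1)+\kl(c,\theta_2)\}$, which is the exponent of the CRT \citep{glynn}.
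\end{proof}

For Theorem~\ref{thm:size}, write $\Delta=\Delta_{\min}$ and $d=\Delta_{\max}$. For $0<a<\Delta/2$, let $x$ be the i.i.d.\ Bernoulli instance with
\[
x_1=\tfrac12(\theta_1+\theta_2)-a,\qquad x_2=\tfrac12(\theta_1+\theta_2)+a,\qquad x_k=\theta_k\quad(k\ge3).
\]
Its best arm is $2$, and all coordinates of $\theta$ and $x$ are within $d$ of $1/2$. Apply \eqref{eq:com} and \eqref{eq:kl} to the CRT with $\nu'=x$, and let $a\to0$. Together with Proposition~\ref{prop:crt}, this gives
\begin{equation}\label{eq:crt}
\frac{\Delta^2}K\le\ex^\CRT_\theta\le\frac{\Delta^2}{K(1-4d^2)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:size}(a)]
Let $\epsilon=d/(10K)$, $t_0=\lfloor(1-\epsilon)T\rfloor$ and $\sigma=\epsilon/(2K)=d/(20K^2)$. Let $\mathcal G$ be the event that each of the $K(K-1)$ values of $(Z_s,V_s)$ occurs at least $\epsilon n/(2(K-1))$ times among the units $s>t_0$. The binomial Chernoff bound under $\Prob^\circ$ gives
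\[
\Prob(\mathcal G^c)\le(T+1)^KK^2e^{-\epsilon n/(8K)}\le e^{-2n\Delta^2+o(T)},
\]
because $\epsilon/(8K)=d/(80K^2)\ge2d^2$.

Condition on a value of $(Z,V)$ in $\mathcal G$. An error requires that $O_1$ fail, so one of the three events below must occur. We bound each by Hoeffding's inequality: a weighted sum of independent $[0,1]$ variables, with weights $a_s$, falls $h$ below its mean with probability at most $\exp(-2h^2/\sum_sa_s^2)$.

\emph{(i) No arm is out at time $t_0$.} Then $S_1-S_k\le T-t_0\le nd/10+1$ for all $k$, so $2S_1-S_2-S_K\le nd/5+2$. This sum has mean $n(\Delta+d)$, and its squared weights add up to $6n$. The deviation is at least $1.8n\Delta-2$, so the probability is at most $e^{-1.08n\Delta^2+o(T)}$.

\emph{(ii) Arm $1$ is out at time $t_0$.} Then $S_{t_0,1}+r_{t_0,1}-S_{t_0,j}<0$ for some $j\ne1$. The mean is at least $n\Delta$, and the squared weights add up to $2n-r_{t_0,1}-r_{t_0,j}\le2n(1-\sigma)$. The probability is at most $Ke^{-n\Delta^2/(1-\sigma)}$.

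\emph{(iii) For some $t\le t_0$ and distinct arms $\ell,j\ne1$, we have $\bar S_1^{t,\ell}-\bar S_j^{t,\ell}<\xi$.} Each of the arms $1$ and $j$ has $r\ge\epsilon n/2$ own units and $r'\ge\epsilon n/(2(K-1))$ extra units. Its weights in \eqref{eq:bar} add up to $n$, and their squares add up to $n-rr'/(r+r')\le n(1-\sigma)$. Since $\xi=o(T)$, a union bound gives probability at most $e^{-n\Delta^2/(1-\sigma)+o(T)}$.

As $\sigma<0.08$, we obtain $\ex^\Rec_\theta\ge(1+\sigma)\Delta^2/K$. Finally, $4d^2\le0.4\sigma$, so $(1+\sigma)(1-4d^2)\ge1+\sigma/2$. The claim follows from \eqref{eq:crt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
Now let $\epsilon=2d$ and $t_0=\lfloor(1-\epsilon)T\rfloor$. Choose a subsequence of horizons along which $T^{-1}\sum_{t\le t_0}\Prob^\pi_x(I_t=i)$ converges to a limit $w_i$ for every $i$. Then $\sum_iw_i=1-\epsilon$. We show that a late change can make any pair of arms the critical one, so that no pair may be undersampled.

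Fix arms $i\ne k$ and a small $b>0$. Let $\nu'$ have means $x$ up to time $t_0$ and constant means in $(0,1)$ afterwards. Choose the latter so that the limiting value of arm $i$ is $1/2$, that of arm $k$ is $1/2+b^2$, and those of the other arms are fixed numbers below $1/2$. This is possible because $(1-\epsilon)|x_m-1/2|<\epsilon/2$ for every arm $m$. Let $\nu$ be the same sequence, except that arms $i$ and $k$ have means $x_i+b$ and $x_k-b$ up to time $t_0$.

Both sequences are regular by Example~\ref{ex:drift}. The best arm of $\nu'$ is $k$. The best arm of $\nu$ is $i$, with limiting minimal gap $2(1-\epsilon)b-b^2$. By the hypothesis and Proposition~\ref{prop:crt}, the error probability of $\pi$ tends to zero on every regular sequence. The same two facts, with \eqref{eq:com} and \eqref{eq:kl}, give
\[
\frac{(2(1-\epsilon)b-b^2)^2}K\le\ex^\pi_\nu\le(w_i+w_k)\,\frac{2b^2}{1-4(d+b)^2}.
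\]
Letting $b\to0$, we get
\[
w_i+w_k\ge\frac2K(1-\epsilon)^2(1-\epsilon^2)\ge\frac2K(1-2\epsilon).
\]
The sum of $w_i+w_k$ over all pairs is $(K-1)(1-\epsilon)$. Subtracting the last bound for every pair other than $\{1,2\}$ yields $w_1+w_2\le2/K+(K-1)\epsilon$.

Under $x$, arms $1$ and $2$ thus receive a limiting share of at most $2/K+K\epsilon$ of all units along the subsequence. Apply \eqref{eq:com} and \eqref{eq:kl} with $\nu=\theta$ and $\nu'=x$, and let $a\to0$. We obtain
\[
\ex^\pi_\theta\le\frac{\Delta^2}K\cdot\frac{1+K^2d}{1-4d^2}\le(1+2K^2d)\,\frac{\Delta^2}K.
\]
The claim follows from \eqref{eq:crt}.
\end{proof}

\end{document}
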